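\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\biboptions{compress}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CD}[1]{{}^{C}\!D^{#1}_{0^+}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\begin{frontmatter}
\title{A sharp fractional coupled Halanay inequality with unbounded delays and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

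\begin{abstract}
We sharpen and extend the fractional coupled Halanay inequality of Thinh, Tuan, Wang and Yang. We allow finitely many components, each with its own Caputo order in $(0,1)$ or with no derivative, constant nonnegative coupling matrices whose sum has spectral radius below one, and possibly unbounded delays. Suppose that every component is driven, directly or indirectly, by a fractional one, and that the delayed arguments tend to infinity and are regular, for instance eventually convex or concave. Then the best decay bound is, up to a constant factor, the solution of an explicit linear functional equation without derivatives. The regularity assumption cannot be omitted. For constant forcing and delays of size $o(t)$, we find the best asymptotic constant, which does not depend on the delays. For constant forcing, irreducible coupling and asymptotically proportional delayed arguments, we give a necessary and sufficient condition for the Mittag-Leffler rate $t^{-\alpha}$, where $\alpha$ is the smallest order. If the arguments are proportional up to an error $O(t^{1-\delta})$, the exact rate is $t^{-\alpha}\log t$ at the threshold and a slower power beyond it. We apply the results to mixed-order linear coupled systems and to neutral equations.
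\end{abstract}
\end{frontmatter}

\section{Introduction}

Two kinds of memory meet in a time fractional delay equation. The Caputo derivative of order $\alpha\in(0,1)$ weighs the whole past with a power-law kernel, and this slows relaxation to the rate $t^{-\alpha}$ \cite{Kai,VZ}. The delay feeds old states back into the system. When it is unbounded, it can cause algebraic decay even in a first-order equation \cite{KM}. A sharp estimate has to decide which of the two effects prevails.

Decay estimates for delay equations are often obtained from Halanay-type inequalities. A fractional version was proved in \cite{Wang15}, equipped with a decay rate in \cite{Wang19}, and adapted to neutral equations in \cite{Wang21}. Thinh, Tuan, Wang and Yang \cite{TTWY} unified these results by studying nonnegative continuous functions with
\begin{equation}\label{scalar}
\begin{aligned}
\CD{\alpha}u(t)&\le -au(t)+b\sup_{g_1(t)\le s\le t}u(s)+e\sup_{g_2(t)\le s\le t}v(s)+f,\\
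v(t)&\le cu(t)+d\sup_{g_3(t)\le s\le t}v(s).
\end{aligned}
\end{equation}
The coefficients are nonnegative and satisfy
\begin{equation}\label{lam0}
d<1,\qquad \lambda_0:=a-b-\frac{ec}{1-d}>0 .
\end{equation}
Put $\gamma_1=f/\lambda_0$ and $\gamma_2=c\gamma_1/(1-d)$. For constant delays, $g_j(t)=t-\tau_j$, and $b+ec>0$, their main result \cite[Theorem 2.4]{TTWY} is the bound $u(t)\le\gamma_1+ME_\alpha(-\lambda^*t^\alpha)$, with a companion bound for $v$. Here $\lambda^*$ is the smallest positive root of
\begin{equation}\label{old}
\lambda-a+\frac{b}{E_\alpha(-\lambda\tau_1^\alpha)}+\frac{ec}{\big(E_\alpha(-\lambda\tau_3^\alpha)-d\big)E_\alpha(-\lambda\tau_2^\alpha)}=0 .
\end{equation}

Let us recall what is known beyond this setting. Variable coefficients with bounded delays are treated in \cite{TT24}, and mixed-order cooperative delay systems in \cite{TT24b}. Attractivity of mixed-order positive coupled systems with unbounded delays is proved in \cite{TT23}. Ke and Thang \cite{KT} obtained a Halanay inequality with an exact decay rate for more general nonlocal derivatives, with applications to unbounded delays. Recently Yin \cite[Corollary 1]{Yin} proved a Mittag-Leffler bound for the scalar inequality with $g_1(t)=qt$ and intermittent damping, under a sufficient condition that requires in particular $a>bq^{-\alpha}$. We do not consider general kernels or intermittent damping, and we do not claim the sufficiency of $a>bq^{-\alpha}$ in the scalar case as new.

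The proofs in \cite{TTWY,TT24,Yin} compare the unknown function with a Mittag-Leffler function. Such a comparison cannot detect any rate other than $t^{-\alpha}$, and the parameter $\lambda^*$ in \eqref{old} degenerates as the delays grow. We instead build the comparison function from the delays. The guiding idea is that, for a function tending slowly to zero, the Caputo derivative acts like the source term $-u(0)t^{-\alpha}/\Gamma(1-\alpha)$. What remains is a functional equation without derivatives. The paper makes two contributions.

\begin{itemize}
\item We justify this reduction from above and from below for a mixed-order vector form of \eqref{scalar} with regular delays (Theorem \ref{main}). Under a connectivity condition, which is $c>0$ for \eqref{scalar}, it gives the best decay bound up to a constant factor, whether the kernel or the delay dominates.
\item We compute the resulting rates (Theorem \ref{rates} and Corollary \ref{cor}). For delays of size $o(t)$, the parameter $\lambda^*$ is replaced by $\lambda_0>\lambda^*$ and $M$ by $(u(0)-\gamma_1)^++o(1)$, and this is attained. For irreducible coupling and proportional delays, we locate the exact threshold of Mittag-Leffler stability and find the rates at and beyond it.
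\end{itemize}

We are not aware of earlier two-sided estimates of this generality for fractional Halanay inequalities. There are first-order precedents. The exponent defined by $a=bq^{-\beta}$ goes back to Kato and McLeod \cite{KM}, and auxiliary functional equations were used for unbounded delays in \cite{Heard,Cermak}. Appleby \cite{Appleby} found a similar change of regime for nonlinear first-order equations with maxima.

We end the introduction with notation. For vectors and matrices, $x\preceq y$ and $x\prec y$ mean $\le$ and $<$ in every entry. Absolute values, positive and negative parts $x^\pm$, suprema and limits are taken entrywise. We write $\one$ for the vector of ones, $\rho(\cdot)$ for the spectral radius and $\chi_A$ for an indicator function. The relation $y\asymp z$ means that $y/z$ lies between two positive constants for large $t$. For $\alpha\in(0,1)$, set
\[
I^\alpha x(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}x(s)\,ds,\qquad
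\partial^\alpha x=\frac{d}{dt}I^{1-\alpha}x,\qquad \CD{\alpha}x=\partial^\alpha(x-x(0)).
\]
Let $E_\alpha(z)=\sum_{n\ge0}z^n/\Gamma(\alpha n+1)$. For $\lambda>0$, the function $E_\alpha(-\lambda t^\alpha)$ decreases strictly from $1$ to $0$ and is asymptotic to $t^{-\alpha}/(\lambda\Gamma(1-\alpha))$, see \cite{GKMR}. Standard Perron--Frobenius theory is used as in \cite{BP}.

\section{Sharp Fractional Halanay Inequality}

\subsection{Preliminary}

Fix $r\ge0$, orders $\alpha_1,\dots,\alpha_m\in(0,1)$, a vector $f\in\R^m$ and a nonzero vector $\mu\succeq0$ in $\R^m$. Let $\cI=\{i:\mu_i>0\}$. A continuous function $u:[-r,\infty)\to\R^m$ is \emph{admissible} if $\CD{\alpha_i}u_i$ exists on $(0,\infty)$ for all $i\in\cI$. Put $(\cD u)_i=\mu_i\,\CD{\alpha_i}u_i$ for $i\in\cI$, and $(\cD u)_i=0$ otherwise. We study
\begin{equation}\label{ineq}
\cD u(t)\preceq-u(t)+\cS u(t)+f+h(t),\quad t>0,\qquad\text{where}\quad \cS u(t)=\sum_{j=1}^JP_j\sup_{g_j(t)\le s\le t}u(s).
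\end{equation}
The following assumptions hold throughout this section.
\begin{itemize}
\item[(H1)] Each $g_j:[0,\infty)\to[-r,\infty)$ is continuous, $g_j(t)\le t$, and $g_j(t)\to\infty$ as $t\to\infty$.
\item[(H2)] The $m\times m$ matrices $P_j$ are nonnegative, and $P=\sum_jP_j$ satisfies $\rho(P)<1$.
\item[(H3)] The function $h\succeq0$ is $C^1$ and nonincreasing on $[0,\infty)$, with $h(t)\to0$ and $th'(t)\to0$.
\end{itemize}
An admissible $u$ satisfying \eqref{ineq} is a \emph{subsolution}. \emph{Supersolutions} satisfy the reverse inequality, and \emph{solutions} satisfy both. No sign condition is imposed on $u$. Set
\[
\gamma=(I-P)^{-1}f,\qquad \xi=(I-P)^{-1}\one\succeq\one,\qquad\theta=1-1/\|\xi\|_\infty<1 .
\]
Then $P\xi=\xi-\one\preceq\theta\xi$. Replacing $u$ by $u-\gamma$ removes $f$, so in the proofs of this section we take $f=\gamma=0$ for the general system.

Functions given on $[0,\infty)$ are extended to $[-r,0]$ by their value at $0$. Define
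\begin{gather*}
\cT y(t)=\sum_jP_jy(g_j(t)),\qquad K(t)=\operatorname{diag}\Big(\frac{\mu_it^{-\alpha_i}}{\Gamma(1-\alpha_i)}\Big),\\
\partial y=\cD y+K(t)y(0),\qquad \cL y=\partial y+y-\cS y .
\end{gather*}
Thus $(\partial y)_i=\mu_i\partial^{\alpha_i}y_i$ for $i\in\cI$. We always have $\cT y\preceq\cS y$, with equality if $y$ is nonincreasing. For $f=0$, inequality \eqref{ineq} reads
\begin{equation}\label{RL}
\cL u(t)\preceq K(t)u(0)+h(t).
\end{equation}

The first lemma is the Riemann--Liouville form of a known extremum principle, compare \cite[Lemma 25]{CTT}. We give a proof that needs differentiability at one point only.

\begin{lemma}\label{extremum}
Let $x\le0$ be continuous on $[0,t_1]$, with $t_1>0$ and $x(t_1)=0$. If $\partial^\alpha x(t_1)$ exists, then $\partial^\alpha x(t_1)\ge0$.
\end{lemma}
\begin{proof}
Let $y=-x$ and $F=I^{1-\alpha}y$, and suppose that $F'(t_1)>0$. Choose $t_0\in(0,t_1)$ with $F<F(t_1)$ on $[t_0,t_1)$, and put $F_0=I^{1-\alpha}(y\chi_{[t_0,t_1]})$. The function $F-F_0$ is nonincreasing on $[t_0,t_1]$ and differentiable at $t_1$, and $F_0=0$ on $[0,t_0]$. Hence $F_0(t_1)>0$, and $V=F_0(t_1)-F_0$ satisfies $V\ge0$ on $[0,t_1]$ and $V(s)=O(t_1-s)$. Since the kernel of $I^\alpha$ is decreasing,
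\[
I^\alpha V(t_1)-I^\alpha V(t_1-\varepsilon)\le\frac1{\Gamma(\alpha)}\int_{t_1-\varepsilon}^{t_1}(t_1-s)^{\alpha-1}V(s)\,ds=O(\varepsilon^{1+\alpha}).
\]
As $I^\alpha F_0(t)=\int_{t_0}^ty$ on $[t_0,t_1]$, we obtain
\[
\int_{t_1-\varepsilon}^{t_1}y(s)\,ds\ge F_0(t_1)\frac{t_1^\alpha-(t_1-\varepsilon)^\alpha}{\Gamma(1+\alpha)}-O(\varepsilon^{1+\alpha}).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $y(t_1)>0$, a contradiction.
\end{proof}

\begin{lemma}\label{comp}
Let $y,Y$ be admissible and $T\ge0$. If $y\preceq Y$ on $[-r,T]$ and $\cL y\preceq\cL Y$ on $(T,\infty)$, then $y\preceq Y$ everywhere. The same holds if $\cS$ is replaced by $\cT$ in the definition of $\cL$.
\end{lemma}
\begin{proof}
Otherwise there are $\varepsilon>0$, $t_1>T$ and $i$ such that $y\preceq Y+\varepsilon\xi$ on $[-r,t_1]$, with equality in the $i$th component at $t_1$. At $t_1$ we have $\cS y\preceq\cS Y+\varepsilon P\xi$, and likewise for $\cT$. Lemma \ref{extremum} gives $(\partial y)_i\ge(\partial Y)_i$ there. Therefore $(\cL y-\cL Y)_i(t_1)\ge\varepsilon(\xi-P\xi)_i=\varepsilon$, a contradiction.
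\end{proof}

\begin{lemma}\label{exist}
Suppose that $x_i=(Px)_i+h_i(0)$ for all $i\notin\cI$. Then there is a solution equal to $\gamma+x$ on $[-r,0]$. In particular, one may take $x=(I-P)^{-1}(\mu+h(0))$.
\end{lemma}
\begin{proof}
Consider the bounded continuous functions equal to $x$ on $[-r,0]$, with the metric given by $\sup_t\max_i|u_i(t)|/\xi_i$. For $t\ge0$, let $(\Phi u)_i=(\cS u+h)_i$ if $i\notin\cI$. If $i\in\cI$, let
\begin{equation}\label{voc}
(\Phi u)_i(t)=x_i\psi_i(t)-\int_0^t\psi_i'(t-s)(\cS u+h)_i(s)\,ds,\qquad \psi_i(t)=E_{\alpha_i}(-t^{\alpha_i}/\mu_i).
\end{equation}
The condition on $x$ makes $\Phi u$ continuous at $0$. Each $-\psi_i'$ is a probability density, so $\Phi$ is a contraction with factor $\theta$. Its fixed point is a solution, because \eqref{voc} is the variation of constants formula for $\mu_i\CD{\alpha_i}y=-y+(\cS u+h)_i$ with $y(0)=x_i$, see \cite[Theorem 7.2]{Kai}.
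\end{proof}

We turn to the functional equation $y=\cT y+\sigma$. If $|\sigma|\preceq M\xi$ on $[0,t]$, then $|\cT^n\sigma|\preceq M\theta^n\xi$ on $[0,t]$. Hence, for locally bounded $\sigma$, the unique locally bounded solution is
\[
\cG\sigma=\sum_{n\ge0}\cT^n\sigma .
\]
The operator $\cG$ is linear, preserves order and continuity, and $\cG\sigma(t)$ depends only on $\sigma|_{[0,t]}$. If $\sigma(t)\to0$, then every term of the uniformly convergent series tends to zero, so $\cG\sigma(t)\to0$.

\begin{lemma}\label{func}
Let $y$ be locally bounded and let $Y\succ0$ be continuous on $[0,\infty)$. Suppose that $Y-\cT Y\succeq0$ and $y-\cT y\preceq M(Y-\cT Y)$ for all $t>T$. Then $y\preceq M_1Y$ on $[0,\infty)$ for some $M_1$.
\end{lemma}
\begin{proof}
Take $M_1\ge M$ with $y\preceq M_1Y$ on $[0,T]$. Then $z=(y-M_1Y)^+$ satisfies $z\preceq\cT z$ everywhere, so $z\preceq\cT^nz\to0$.
\end{proof}

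\begin{definition}\label{regular}
A function $g$ as in (H1) is \emph{regular} if, for every $p>1$, there is $T>0$ such that $g>0$ on $[T,\infty)$ and
\begin{equation}\label{reg}
1\le g(t)/g(s)\le(t/s)^p\qquad\text{for } T\le s\le t .
\end{equation}
\end{definition}

For an eventually nondecreasing and locally Lipschitz $g$, it suffices that $\limsup tg'(t)/g(t)\le1$. This holds if $g$ is eventually concave, since then $g'(t)\le(g(t)-g(t_0))/(t-t_0)$ for some $t_0$. It also holds if $g$ is eventually convex, since then $g'(t)$ and $g(t)/t$ have a common limit in $(0,1]$. Examples, for large $t$ and $0<q<1$, are $t-\tau$, $t-t^q$, $qt$, $t/\log t$, $t^q$ and $\log t$.

The next lemma is the key step. It shows that $\cG$ turns sources that vary slowly in $\log t$ into functions with a small fractional derivative.

\begin{lemma}\label{key}
Let all $g_j$ be regular. There are $T_0\ge1$ and $M_0>0$ with the following property. Let $T\ge T_0$, and let $\sigma$ be locally Lipschitz and constant on $[0,T]$, with $t|\sigma'(t)|\preceq\delta\one$ almost everywhere. Then $y=\cG\sigma$ is locally Lipschitz and admissible, $y=(I-P)^{-1}\sigma(0)$ on $[-r,T]$, and
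\begin{equation}\label{small}
|\partial y(t)-K(t)y(t)|\preceq M_0\delta K(t)\one,\qquad t>0 .
\end{equation}
If $\sigma$ is nonincreasing, so is $y$.
\end{lemma}
\begin{proof}
Choose $p>1$ with $p\theta<1$, and $T_0\ge1$ such that all $g_j$ are positive and satisfy \eqref{reg} on $[T_0,\infty)$. Let $\mathcal V(\delta)$ be the class of functions $z$ that are constant on $[0,T]$ and satisfy
\[
|z(t)-z(s)|\preceq\delta\log(t/s)\,\xi,\qquad 0<s\le t .
\]
Then $\sigma\in\mathcal V(\delta)$. If $z\in\mathcal V(\delta)$, then $\cT z$ is constant on $[0,T]$ because $g_j(t)\le t$. For $T\le s\le t$,
\[
|\cT z(t)-\cT z(s)|\preceq\delta\sum_j\log\frac{g_j(t)}{g_j(s)}\,P_j\xi\preceq p\theta\delta\log(t/s)\,\xi .
\]
Thus $\cT z\in\mathcal V(p\theta\delta)$. By \eqref{reg}, $\cT z$ is also nonincreasing if $z$ is. Summing the series gives $y\in\mathcal V(\delta/(1-p\theta))$, the value of $y$ on $[-r,T]$, and the last assertion.

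In particular $y$ is locally Lipschitz, so $\CD{\alpha_i}y_i=I^{1-\alpha_i}y_i'$ exists everywhere. Integration by parts yields
\[
\partial^{\alpha_i}y_i(t)=\frac{1}{\Gamma(1-\alpha_i)}\Big(t^{-\alpha_i}y_i(t)+\alpha_i\int_0^t\frac{y_i(t)-y_i(s)}{(t-s)^{1+\alpha_i}}\,ds\Big).
\]
Hence \eqref{small} holds with
\[
M_0=\frac{\|\xi\|_\infty}{1-p\theta}\max_i\alpha_i\int_0^1\frac{\log(1/s)}{(1-s)^{1+\alpha_i}}\,ds<\infty .\qedhere
\]
\end{proof}

\subsection{Sharp Fractional Halanay Inequality}

For $x\succeq0$ and $T>0$, define
\begin{equation}\label{profile}
\kappa_x(t)=K(1+t)x+h(t),\qquad w_x=\cG\kappa_x,\qquad w=w_{\one},\qquad z_T=\cG(\chi_{[0,T]}\one).
\end{equation}
All these functions tend to zero. We call $w$ the \emph{profile}. It is the locally bounded solution of
\[
w(t)=\sum_jP_jw(g_j(t))+K(1+t)\one+h(t).
\]
The function $z_T$ measures how long the delays transmit a disturbance confined to $[0,T]$. Part of the theorem uses the connectivity condition
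\begin{equation}\label{N}
(I-P)^{-1}\mu\succ0 .
\end{equation}
It says that each component without a derivative is driven, possibly through other components, by one with a derivative. It holds if $\mu\succ0$ or if $P$ is irreducible.

\begin{theorem}\label{main}
Assume (H1)--(H3), and let all $g_j$ be regular. For a function $u$, write $x=(u(0)-\gamma)^+$. Given $\varepsilon,R>0$, there are $T,M>0$ for which (i) and (ii) hold.
\begin{itemize}
\item[(i)] Every subsolution with $u\preceq\gamma+R\one$ on $[-r,0]$ satisfies
\[
u(t)\preceq\gamma+w_x(t)+\varepsilon w(t)+Mz_T(t),\qquad t\ge0 .
\]
\item[(ii)] Every supersolution with $\gamma\preceq u\preceq\gamma+R\one$ on $[-r,0]$ satisfies
\[
u(t)\succeq\gamma+w_x(t)-\varepsilon w(t)-Mz_T(t),\qquad t\ge0 .
\]
\end{itemize}
Suppose in addition that \eqref{N} holds.
\begin{itemize}
\item[(iii)] Every subsolution with $u\preceq\gamma+R\one$ on $[-r,0]$ satisfies
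\[
u(t)\preceq\gamma+M_1w(t),\qquad t\ge0,
\]
with $M_1$ independent of $u$. If $h=0$, then $M_1$ may be taken proportional to $R$.
\item[(iv)] Every supersolution with $u\succ\gamma$ on $[-r,0]$ satisfies $u\succeq\gamma+M_2w$ on $[0,\infty)$ for some $M_2>0$. Solutions with such initial data exist, so (iii) is optimal in every component up to a constant factor.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T_0,M_0$ be as in Lemma \ref{key}, and put $\delta=\varepsilon/(4M_0)$. Enlarging $T$ or $M$ weakens both (i) and (ii), so we may choose them separately in the two parts.

\textbf{Proof of (i).} By \eqref{RL}, $\cL u\preceq Kx+h$. Put $M=R+\|h(0)\|_\infty$. The constant function $M\xi$ satisfies $\cL(M\xi)=MK\xi+M\one\succeq Kx+h$. Lemma \ref{comp} gives
\begin{equation}\label{apriori}
u\preceq M\xi\quad\text{on }[-r,\infty).
\end{equation}
Using (H3), choose $T_1\ge T_0$, the same for all $0\preceq x\preceq R\one$, such that
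\[
t|\kappa_{x+\varepsilon\one}'(t)|\preceq\delta\one,\qquad K(1+t)(x+\varepsilon\one)\succeq K(t)\big(x+\tfrac\varepsilon2\one\big)\qquad\text{for }t\ge T_1 .
\]
With $\log^+=\max\{\log,0\}$, define
\[
\sigma(t)=\kappa_{x+\varepsilon\one}(\max\{t,T_1\})+\big(M-\delta\log^+(t/T_1)\big)^+\one,\qquad Y=\cG\sigma .
\]
The function $\sigma$ is nonnegative, nonincreasing and constant on $[0,T_1]$, and $t|\sigma'|\preceq2\delta\one$. By Lemma \ref{key} and \eqref{apriori}, $Y\succeq M\xi\succeq u$ on $[-r,T_1]$. The same lemma gives $\cS Y=\cT Y$ and, since $Y\succeq0$, $\partial Y\succeq-\frac\varepsilon2K\one$. Therefore, for $t>T_1$,
\[
\cL Y=\partial Y+\sigma\succeq-\tfrac\varepsilon2K\one+K\big(x+\tfrac\varepsilon2\one\big)+h\succeq\cL u .
\]
Lemma \ref{comp} gives $u\preceq Y$. Finally, $\sigma\preceq\kappa_x+\varepsilon\kappa_{\one}+M\chi_{[0,T]}\one$ with $T=T_1\exp(M/\delta)$. Applying $\cG$ proves (i).

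\textbf{Proof of (ii).} Now $\cL u\succeq Kx+h\succeq0$, so $u\succeq0$ by Lemma \ref{comp}. For $T_1\ge T_0$, define
\[
\sigma(t)=\min\{1,\log^+(t/T_1)\}\,\kappa_x(t)-\varepsilon K(1+\max\{t,T_1\})\one,\qquad y=\cG\sigma .
\]
The functions $\kappa_x(t)$, $t\kappa_x'(t)$ and $tK'(1+t)$ tend to zero, uniformly for $0\preceq x\preceq R\one$. We can thus fix $T_1$ so large that
\[
t|\sigma'|\preceq\delta\one,\qquad (I-P)^{-1}\kappa_x(T_1)\preceq\tfrac\varepsilon4\one .
\]
On $[0,T_1]$ the function $\sigma$ is constant and nonpositive, so $y\preceq0\preceq u$ on $[-r,T_1]$. Since $\sigma\preceq\kappa_x(T_1)$, we have $y\preceq\frac\varepsilon4\one$ everywhere. Then \eqref{small} gives $\partial y\preceq\frac\varepsilon2K\one$. For $t>T_1\ge1$ we have $\frac12K(t)\preceq K(1+t)\preceq K(t)$, and hence
\[
\cL y\preceq\partial y+\sigma\preceq\tfrac\varepsilon2K\one+Kx+h-\tfrac\varepsilon2K\one\preceq\cL u .
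\]
Lemma \ref{comp} gives $u\succeq y$. It remains to note that $\sigma\succeq\kappa_x-\varepsilon\kappa_{\one}-M\chi_{[0,T]}\one$ with $T=3T_1$ and $M=\|\kappa_{R\one}(0)\|_\infty$.

\textbf{Proof of (iii).} By \eqref{N} and the monotonicity of $K$, we have $w(t)\succeq(I-P)^{-1}K(1+t)\one\succ0$. Since $z_T-\cT z_T=0$ for $t>T$, Lemma \ref{func} bounds $z_T$ by a multiple of $w$. Also $w_x\preceq\max\{1,R\}w$. The estimate now follows from (i) with $\varepsilon=1$. If $h=0$, apply the case $R=1$ to $u/R$.

\textbf{Proof of (iv).} Let $\sigma(t)=\kappa_{\one}(\max\{t,T_0\})$ and $y=\cG\sigma$. As in (iii), $y\succ0$, and Lemma \ref{func} bounds $w$ by a multiple of $y$. By Lemma \ref{key}, $y$ is locally Lipschitz and nonincreasing. So $\cS y=\cT y$ and $\cD y\preceq0$. For a sufficiently small $s>0$, we get
\[
\cL(sy)\preceq sK\big(y(0)+\one\big)+sh\preceq Ku(0)+h\preceq\cL u\quad\text{on }(0,\infty),
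\]
and $sy\preceq u$ on $[-r,0]$. Lemma \ref{comp} gives $u\succeq sy$, which proves the estimate. The last assertion follows from Lemma \ref{exist} and \eqref{N}.
\end{proof}

\begin{remark}\label{sandwich}
Suppose that $\underline g_j\le g_j\le\overline g_j$. A subsolution for $g_j$ is a subsolution for $\underline g_j$, and a supersolution for $g_j$ is a supersolution for $\overline g_j$. Moreover, every $g$ as in (H1) has a regular minorant. To see this, choose $t_0<t_1<\cdots$ with increasing gaps and $g\ge n+1$ on $[t_n,\infty)$. Put $\underline g=-r$ on $[0,t_0]$ and interpolate the values $\underline g(t_n)=n-r$ linearly. The result is eventually concave. Hence Theorem \ref{main} gives a decaying upper bound for all delays in (H1).
\end{remark}

\begin{remark}
Parts (i) and (iii) remain true, with the same functions \eqref{profile}, if $\mu_i$ in \eqref{ineq} is replaced by a function with values in $[0,\mu_i]$. Indeed, at the contact points in the two comparisons used for (i), Lemma \ref{extremum} bounds $\CD{\alpha_i}u_i$ from below by $0$ and by $-(x_i+\varepsilon/2)t^{-\alpha_i}/\Gamma(1-\alpha_i)$, respectively. These bounds are nonpositive, so the contradictions persist for a smaller multiplier. After division by $a(t)$, this covers the variable coefficients $a(t)\ge a_0>0$, $0\le b(t)\le pa(t)$, $p<1$, considered for nonnegative functions in \cite{TT24}.
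\end{remark}

\begin{example}
Part (iii) can fail if the delay is not regular. Take $m=J=\mu=1$, $P=p\in(0,1)$ and $r=f=h=0$. Let $t_0=0$ and $t_n=(n+2)!$ for $n\ge1$. Let $g$ be continuous, equal to $t_n$ on $[t_n,t_{n+1}-1]$ and affine on $[t_{n+1}-1,t_{n+1}]$. Then $g$ is nondecreasing and satisfies (H1). Since $g(t_n)=t_n$, we have $w(t_n)=K(1+t_n)/(1-p)$.

Let $u$ be the solution with $u(0)=1$ from Lemma \ref{exist}, and let $\psi(t)=E_\alpha(-t^\alpha)$. Lemma \ref{comp} gives $u\ge0$, so $u\ge\psi$ by \eqref{voc}. Keeping only $s\in[t_{n+1}-2,t_{n+1}-1]$ in \eqref{voc}, we get
\[
u(t_{n+1})\ge p\big(\psi(1)-\psi(2)\big)\psi(t_n).
\]
Thus $u(t_{n+1})/w(t_{n+1})$ is at least a positive multiple of $(t_{n+1}/t_n)^\alpha$, which tends to infinity.
\end{example}

\subsection{Explicit decay rates}

Let $\alpha=\min_{i\in\cI}\alpha_i$. For numbers $q_j\in(0,1]$, set
\[
Q(\beta)=\sum_jq_j^{-\beta}P_j,\qquad \nu(x)=\lim_{t\to\infty}t^\alpha K(t)x .
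\]
Thus $\nu(x)_i=\mu_ix_i/\Gamma(1-\alpha)$ if $\alpha_i=\alpha$, and $\nu(x)_i=0$ otherwise. We say that \eqref{ineq} has the \emph{exact rate} $\omega(t)$ if every subsolution satisfies $u\preceq\gamma+O(\omega)\one$, and every solution with $u\succ\gamma$ on $[-r,0]$ satisfies $u_i-\gamma_i\asymp\omega$ for all $i$. The next theorem does not require regular delays.

\begin{theorem}\label{rates}
Assume (H1), (H2) and $h=0$, and write $x=(u(0)-\gamma)^+$.
\begin{itemize}
\item[(i)] If $\liminf g_j(t)/t\ge q_j$ for all $j$ and $\rho(Q(\alpha))<1$, then every subsolution satisfies
\[
\limsup_{t\to\infty}t^\alpha(u(t)-\gamma)\preceq(I-Q(\alpha))^{-1}\nu(x).
\]
If moreover $g_j(t)/t\to q_j$ and $u$ is a solution with $u\succeq\gamma$ on $[-r,0]$, then the limit exists and equality holds.
\end{itemize}
In the remaining parts, let $P$ be irreducible.
\begin{itemize}
\item[(ii)] If $g_j(t)/t\to q_j$, then all subsolutions satisfy $u\preceq\gamma+O(t^{-\alpha})\one$ if and only if $\rho(Q(\alpha))<1$.
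\item[(iii)] Let $g_j(t)=q_jt+O(t^{1-\delta})$ for some $\delta\in(0,1)$, and let $\rho(Q(\alpha))=1$. If $\zeta,\eta\succ0$ are right and left Perron vectors of $Q(\alpha)$, then every subsolution satisfies
\[
\limsup_{t\to\infty}\frac{t^\alpha}{\log t}(u(t)-\gamma)\preceq\frac{\eta^{\rm T}\nu(x)}{\eta^{\rm T}Q'(\alpha)\zeta}\,\zeta .
\]
For solutions with $u\succeq\gamma$ on $[-r,0]$, the limit exists and equality holds.
\item[(iv)] Let the $g_j$ be as in (iii), and let $\rho(Q(\alpha))>1$. Then the exact rate is $t^{-\beta}$, where $\beta\in(0,\alpha)$ is the unique root of $\rho(Q(\beta))=1$.
\item[(v)] Let $g_j(t)\asymp t^{q_j}$, with $q_j<1$ for some $j$ such that $P_j\ne0$. Then the exact rate is $(\log t)^{-\beta}$, where $\beta>0$ is the unique root of $\rho(Q(\beta))=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Test functions are specified for large $t$. We extend them continuously to $[0,\infty)$, keeping them positive if they are eventually positive. By (H1), the extension does not affect $\cT$ for large $t$. For $\alpha'>\alpha$ close enough to $\alpha$, we have
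\begin{equation}\label{source}
\kappa_x(t)=t^{-\alpha}\nu(x)+O(t^{-\alpha'}).
\end{equation}

\textbf{Proof of (i).} Suppose first that $g_j(t)-q_jt$ is eventually constant for each $j$. Take $\alpha'\in(\alpha,1)$ such that \eqref{source} holds and $\rho(Q(\alpha'))<1$. The function $Y=t^{-\alpha'}(I-Q(\alpha'))^{-1}\one$ satisfies $Y-\cT Y=t^{-\alpha'}(\one+o(1))$. The function $y=w_x-t^{-\alpha}(I-Q(\alpha))^{-1}\nu(x)$ satisfies $y-\cT y=O(t^{-\alpha'})$. Applying Lemma \ref{func} to $\pm y$ and to $z_T$, we get
\[
w_x=t^{-\alpha}(I-Q(\alpha))^{-1}\nu(x)+O(t^{-\alpha'}),\qquad z_T=O(t^{-\alpha'}).
\]
Insert this in Theorem \ref{main}(i)--(ii), let $t\to\infty$, and then let $\varepsilon\to0$. This proves the upper bound for subsolutions. It also proves the matching lower bound for supersolutions with $u\succeq\gamma$ on $[-r,0]$.

In general, use Remark \ref{sandwich}. For $s\in(0,1)$ and large $M$, take
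\[
\underline g_j(t)=\max\{-r,(1-s)q_jt-M\}
\]
and, when $g_j(t)/t\to q_j$,
\[
\overline g_j(t)=\min\{t,(q_j+s(1-q_j))t+M\}.
\]
Apply the special case to these delays for small $s$, and let $s\to0$.

\textbf{Proof of (ii).} Sufficiency is part of (i). Let $\rho(Q(\alpha))\ge1$, and put $Q_s=\sum_j(q_j+s(1-q_j))^{-\alpha}P_j$. Since $Q_0=Q(\alpha)$ and $Q_1=P$, there is a largest $s_0\in[0,1)$ with $\rho(Q_{s_0})=1$, and $\rho(Q_s)<1$ for $s>s_0$. Let $u$ be a solution with $u\succ\gamma$ on $[-r,0]$, given by Lemma \ref{exist}. The lower bound just proved for $\overline g_j$ gives
\[
\liminf_{t\to\infty}t^\alpha(u(t)-\gamma)\succeq y_s:=(I-Q_s)^{-1}\nu(x),\qquad s_0<s<1 .
\]
If $y_s$ stayed bounded as $s\downarrow s_0$, a limit point would solve $(I-Q_{s_0})y=\nu(x)$. Multiplying by a positive left Perron vector of $Q_{s_0}$ would give $\nu(x)=0$, which is false. So $t^\alpha(u_i-\gamma_i)\to\infty$ for some $i$.

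\textbf{Common part of (iii)--(v).} By Remark \ref{sandwich}, we may assume that the $g_j$ are regular. Indeed, for large $M$, each $g_j$ lies between the two functions $q_jt\pm M(1+t)^{1-\delta}$ in (iii) and (iv), and between $t^{q_j}/M-M$ and $Mt^{q_j}+M$ in (v). Truncated at $-r$ and at $t$, these bounds are regular and satisfy the same hypotheses.

In all three cases, $q_j<1$ for some nonzero $P_j$. By irreducibility, $\rho(Q(\cdot))$ increases strictly and continuously from $\rho(P)<1$ to infinity. Let $\beta$ be the point where it equals $1$. Put $\phi(t)=t$ in (iii) and (iv), and put $\phi(t)=\log t$ and $\delta=1$ in (v). Then
\[
\phi(g_j(t))=q_j\phi(t)\big(1+O(\phi(t)^{-\delta})\big).
\]
Take $\beta'\in(\beta,\beta+\delta)$ close to $\beta$, and positive right Perron vectors $\zeta$ and $\zeta_1$ of $Q(\beta)$ and $Q(\beta')$. The functions $Y_\pm=\phi^{-\beta}\zeta\mp\phi^{-\beta'}\zeta_1$ are eventually positive and satisfy
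\begin{equation}\label{Ypm}
Y_\pm-\cT Y_\pm=\pm\big(\rho(Q(\beta'))-1\big)\phi^{-\beta'}\big(\zeta_1+o(1)\big),\qquad \rho(Q(\beta'))>1 .
\end{equation}

\textbf{Proof of (iv) and (v).} Here $\kappa_{\one}=O(\phi^{-\beta'})$, if we take $\beta'<\alpha$ in (iv). By \eqref{Ypm} and Lemma \ref{func}, $w=O(Y_+)$. The same lemma, applied with $y=Y_-$ and $Y=w$, gives $Y_-=O(w)$ entrywise. So $w_i\asymp\phi^{-\beta}$ for all $i$, and Theorem \ref{main}(iii)--(iv) applies.

\textbf{Proof of (iii).} Here $\beta=\alpha$, and we take $\beta'$ so that \eqref{source} holds with $\alpha'=\beta'$. The matrix $Q'(\alpha)=-\sum_jq_j^{-\alpha}\log(q_j)P_j$ is nonnegative and nonzero, so $A=\eta^{\rm T}\nu(x)/(\eta^{\rm T}Q'(\alpha)\zeta)$ is well defined. The range of $I-Q(\alpha)$ is the orthogonal complement of $\eta$. Hence there is $\zeta_2$ with
\[
(I-Q(\alpha))\zeta_2=\nu(x)-AQ'(\alpha)\zeta .
\]
For $Z=t^{-\alpha}(A\zeta\log t+\zeta_2)$, we compute
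\[
Z-\cT Z=t^{-\alpha}\big(AQ'(\alpha)\zeta+(I-Q(\alpha))\zeta_2\big)+O(t^{-\alpha-\delta}\log t)=\kappa_x+O(t^{-\beta'}).
\]
Lemma \ref{func} with $Y=Y_+$ gives $w_x-Z=O(t^{-\alpha})$ and $z_T=O(t^{-\alpha})$. We conclude from Theorem \ref{main}(i)--(ii), as in the proof of (i).
\end{proof}

We now return to \eqref{scalar}. Define
\[
H(\beta)=a-bq_1^{-\beta}-\frac{ec\,q_2^{-\beta}}{1-dq_3^{-\beta}}\quad\text{if } dq_3^{-\beta}<1,\qquad H(\beta)=-\infty\quad\text{otherwise}.
\]

\begin{corollary}\label{cor}
Let $(u,v)$ be continuous and satisfy \eqref{scalar} for $t>0$, with nonnegative coefficients obeying \eqref{lam0} and delays obeying (H1). Put $x_1=(u(0)-\gamma_1)^+$.
\begin{itemize}
\item[(i)] If $c>0$ and the delays are regular, then $u\le\gamma_1+Mw_1$ and $v\le\gamma_2+Mw_2$ on $[0,\infty)$ for some $M$, where
\[
aw_1(t)=\frac{(1+t)^{-\alpha}}{\Gamma(1-\alpha)}+bw_1(g_1(t))+ew_2(g_2(t)),\qquad w_2(t)=cw_1(t)+dw_2(g_3(t)).
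\]
\item[(ii)] If $t-g_j(t)=o(t)$ for all $j$, in particular for bounded delays, then, as $t\to\infty$,
\[
u(t)\le\gamma_1+(x_1+o(1))E_\alpha(-\lambda_0t^\alpha),\qquad
v(t)\le\gamma_2+\Big(\frac{cx_1}{1-d}+o(1)\Big)E_\alpha(-\lambda_0t^\alpha).
\]
\item[(iii)] If $ec>0$ and $g_j(t)=q_jt+O(t^{1-\delta})$ with $q_j\in(0,1]$ and $\delta\in(0,1)$, then, as $t\to\infty$,
\[
u(t)-\gamma_1\le
\begin{cases}
\dfrac{x_1+o(1)}{\Gamma(1-\alpha)H(\alpha)}\,t^{-\alpha}, & H(\alpha)>0,\\[3mm]
\dfrac{x_1+o(1)}{\Gamma(1-\alpha)|H'(\alpha)|}\,t^{-\alpha}\log t, & H(\alpha)=0,\\[3mm]
Mt^{-\beta}, & H(\alpha)<0,
\end{cases}
\]
where $\beta\in(0,\alpha)$ is the root of $H$.
\end{itemize}
For every $x_1>0$, each estimate is attained by a nonnegative solution of \eqref{scalar} with equalities, up to a constant factor where $M$ occurs.
\end{corollary}
\begin{proof}
Divide the first inequality by $a$, and put $g_4(t)=t$. This gives \eqref{ineq} with $\mu=(1/a,0)^{\rm T}$, $h=0$, $\gamma=(\gamma_1,\gamma_2)^{\rm T}$ and
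\[
Q(\beta)=\begin{pmatrix}bq_1^{-\beta}/a&eq_2^{-\beta}/a\\c&dq_3^{-\beta}\end{pmatrix},\qquad P=Q(0).
\]
Condition \eqref{N} holds if $c>0$, and $P$ is irreducible if $ec>0$. When $dq_3^{-\beta}<1$, we have $\det(I-Q(\beta))=(1-dq_3^{-\beta})H(\beta)/a$. So $\rho(Q(\beta))<1$ is equivalent to $H(\beta)>0$. For $ec>0$, $\rho(Q(\beta))=1$ is equivalent to $H(\beta)=0$. When $dq_3^{-\alpha}<1$, set
\[
\zeta=\Big(1,\frac{c}{1-dq_3^{-\alpha}}\Big)^{\rm T},\qquad \eta=\Big(a,\frac{eq_2^{-\alpha}}{1-dq_3^{-\alpha}}\Big)^{\rm T}.
\]
If $H(\alpha)>0$, then $(I-Q(\alpha))^{-1}\nu(x)=x_1\zeta/(\Gamma(1-\alpha)H(\alpha))$. If $H(\alpha)=0$ and $ec>0$, then $\zeta,\eta$ are Perron vectors, with $\eta^{\rm T}\nu(x)=x_1/\Gamma(1-\alpha)$ and $\eta^{\rm T}Q'(\alpha)\zeta=-H'(\alpha)$. Now apply Theorems \ref{main} and \ref{rates}. The extremal solution is that of Lemma \ref{exist} with $x=x_1(1,c/(1-d))^{\rm T}$.
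\end{proof}

\begin{remark}
Corollary \ref{cor}(ii) improves \cite[Theorem 2.4]{TTWY} already for constant delays. Since $E_\alpha(-s)<1$ for $s>0$, equation \eqref{old} gives $\lambda^*<\lambda_0$. If $ec>0$, it also gives $E_\alpha(-\lambda^*\tau_2^\alpha)>ec/a$, so $\lambda^*=O(\tau_2^{-\alpha})$ as $\tau_2\to\infty$. The leading coefficient $M/(\lambda^*\Gamma(1-\alpha))$ in \cite{TTWY}, where $M$ bounds the initial history, therefore grows at least like $\tau_2^\alpha$. The best coefficient is $x_1/(\lambda_0\Gamma(1-\alpha))$, which depends neither on the delays nor on the history before time $0$. This constant is asymptotic: unlike the proof in \cite{TTWY}, ours does not give a closed formula for a constant valid at all $t\ge0$.
\end{remark}

\begin{example}
Let $\alpha=1/2$, $b=c=e=1$, $d=1/4$, $f=0$ and $g_j(t)=t/4$ for $j=1,2,3$. Then $\lambda_0=a-7/3$, $H(\alpha)=a-6$ and $|H'(\alpha)|=10\log4$. Solutions of \eqref{scalar} with equalities and positive data satisfy
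\[
u(t)\sim\frac{u(0)}{\sqrt{\pi t}}\quad(a=7),\qquad
u(t)\sim\frac{u(0)\log t}{10\log(4)\sqrt{\pi t}}\quad(a=6),\qquad
u(t)\asymp t^{-\log_4(4/3)}\quad(a=10/3).
\]
\end{example}

\section{Decay of mixed-order linear coupled systems with unbounded delays}

Consider, for $t>0$, the system
\begin{equation}\label{lin}
\begin{cases}
\CD{\hat\alpha}x(t)=Ax(t)+Bx(g_1(t))+Ey(g_2(t)),\\
y(t)=Cx(t)+Dy(g_3(t)).
\end{cases}
\end{equation}
The matrices are real and constant, the $i$th component of $x$ has order $\alpha_i\in(0,1)$, and the delays satisfy (H1). Assume that $a_{ii}<0$ for all $i$, and let $\Delta=\operatorname{diag}(|a_{ii}|)$. Take $\mu_i=1/|a_{ii}|$ for the components of $x$ and $\mu_i=0$ for those of $y$. With $U=(x,y)$ and $g_4(t)=t$, the system becomes $\cD U=-U+\sum_{j=1}^4\Lambda_jU(g_j(t))$, where
\[
\Lambda_1=\begin{pmatrix}\Delta^{-1}B&0\\0&0\end{pmatrix},\quad
\Lambda_2=\begin{pmatrix}0&\Delta^{-1}E\\0&0\end{pmatrix},\quad
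\Lambda_3=\begin{pmatrix}0&0\\0&D\end{pmatrix},\quad
\Lambda_4=\begin{pmatrix}I+\Delta^{-1}A&0\\C&0\end{pmatrix}.
\]
Define $P$, $Q$ and $w$ from $P_j=|\Lambda_j|$, with $h=0$.

\begin{theorem}\label{linthm}
Assume that $\rho(P)<1$, and let $U$ be an admissible solution of \eqref{lin}.
\begin{itemize}
\item[(i)] If $\liminf g_j(t)/t\ge q_j>0$ and $\rho(Q(\alpha))<1$, then
\[
\limsup_{t\to\infty}t^\alpha|U(t)|\preceq(I-Q(\alpha))^{-1}\nu(|U(0)|).
\]
\item[(ii)] If the delays are regular and \eqref{N} holds, then there is $M$, independent of $U$, such that
\[
|U(t)|\preceq M\max_{-r\le s\le0}\|U(s)\|_\infty\,w(t),\qquad t\ge0 .
\]
If moreover all $\Lambda_j$ are nonnegative and $U\succ0$ on $[-r,0]$, then $U_i\asymp w_i$ for every $i$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the doubled matrices of the positive representation method \cite{Iuliis,TTWY},
\[
\Pi_j=\begin{pmatrix}\Lambda_j^+&\Lambda_j^-\\\Lambda_j^-&\Lambda_j^+\end{pmatrix}.
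\]
Since $\Lambda_j=\Lambda_j^+-\Lambda_j^-$, the function $(U,-U)$ is a subsolution of \eqref{ineq} with these matrices and $f=h=0$. For every vector $z$ we have $\Pi_j(z,z)=(P_jz,P_jz)$. Testing on positive vectors shows that the spectral conditions pass to the doubled system. So does \eqref{N}, and the doubled profile is $(w,w)$. The upper bounds follow from Theorems \ref{rates}(i) and \ref{main}(iii).

If all $\Lambda_j$ are nonnegative, then $\partial U+U-\cT U=K(t)U(0)$. The test function in the proof of Theorem \ref{main}(iv) satisfies $\cS y=\cT y$. That proof therefore applies with the second form of Lemma \ref{comp}, and gives the lower bound.
\end{proof}

\begin{remark}
For a single order and constant delays, \cite[Theorem 3.7]{TTWY} assumes $d_0<1$ and $a_0>b_0+e_0c_0/(1-d_0)$. Here $b_0,c_0,d_0,e_0$ are the largest column sums of $|B|,|C|,|D|,|E|$, and $a_0=\min_k(|a_{kk}|-\sum_{i\ne k}|a_{ik}|)$. Choose $s>e_0/(1-d_0)$ with $b_0+sc_0<a_0$. The row vector $\eta^{\rm T}=(\one^{\rm T}\Delta,s\one^{\rm T})$ then satisfies $\eta^{\rm T}P\prec\eta^{\rm T}$. So those assumptions imply $\rho(P)<1$.
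\end{remark}

\section{Contractivity and dissipativity of neutral equations with unbounded delay}

Let $\|\cdot\|$ be the Euclidean norm, let $g$ satisfy (H1), and let $N$ be a matrix with operator norm $k<1$. Consider
\begin{equation}\label{neutral}
\CD{\alpha}X(t)=F(t,y),\qquad X(t)=y(t)-Ny(g(t)),
\end{equation}
where $F(t,y)$ depends on the restriction of $y$ to $[g(t),t]$. By a solution we mean a continuous $y$ on $[-r,\infty)$ such that $F(\cdot,y)$ is continuous on $[0,\infty)$ and $X=X(0)+I^\alpha F(\cdot,y)$. For such $X$, the derivative $\CD{\alpha}\|X\|^2$ exists and is at most $2\langle X,F\rangle$, by \cite[Theorem 2]{TuanTrinh}. Assume that
\begin{equation}\label{diss}
\langle X(t),F(t,y)\rangle\le f_0-a_0\|y(t)\|^2+b_0\sup_{g(t)\le s\le t}\|y(s)\|^2,\qquad a_0>0,\quad b_0,f_0\ge0 .
\end{equation}
Set
\[
a=\frac{2a_0}{1+k},\quad b=0,\quad c=\frac1{1-k},\quad d=k,\quad e=2(a_0k+b_0),\quad f=2f_0,\quad g_1=g_2=g_3=g .
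\]

\begin{theorem}
Suppose that these coefficients satisfy $\lambda_0>0$, and let $y$ be a solution of \eqref{neutral} obeying \eqref{diss}. If $g$ is regular, then $\|y(t)\|^2\le\gamma_2+Mw_2(t)$ for some $M$, with $w_2$ as in Corollary \ref{cor}(i). If $t-g(t)=o(t)$, then, whether or not $g$ is regular,
\[
\limsup_{t\to\infty}t^\alpha\big(\|y(t)\|^2-\gamma_2\big)\le\frac{(\|X(0)\|^2-\gamma_1)^+}{(1-k)^2\lambda_0\Gamma(1-\alpha)} .
\]
If the differences of $y$, $X$ and $F$ for two solutions satisfy \eqref{diss} with $f_0=0$, then the same bounds hold for these differences, with $\gamma_1=\gamma_2=0$.
\end{theorem}
\begin{proof}
Put $u=\|X\|^2$ and $v=\|y\|^2$. The triangle inequality and convexity of the square give
\[
u(t)\le(1+k)\big(v(t)+kv(g(t))\big),\qquad v(t)\le\frac{u(t)}{1-k}+kv(g(t)).
\]
The first of these inequalities and \eqref{diss} yield
\[
\CD{\alpha}u(t)\le f-au(t)+e\sup_{g(t)\le s\le t}v(s).
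\]
So $(u,v)$ satisfies \eqref{scalar}, and Corollary \ref{cor} applies. The argument for differences is identical.
\end{proof}

\section*{Concluding remarks}
For regular delays and under the connectivity condition \eqref{N}, the best decay bound in a fractional coupled Halanay inequality is, up to a constant factor, the solution of a linear functional equation without derivatives. For irreducible coupling, constant forcing and proportional delays, the spectral radius of $Q(\alpha)$ decides whether the fractional kernel or the delay sets the rate, and a logarithm appears at the threshold. For irregular delays outside the scope of Theorem \ref{rates}, we obtain only the one-sided bounds that follow from Remark \ref{sandwich}, and the exact rate remains open.

\end{document}
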